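# The Two-Thirds Rule: Optimal Mini-Batch Allocation and Aggregation Frequency for Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated averaging (FedAvg), the server decides how often to aggregate and how many samples each client draws. Liu et al. co-optimize these decisions by minimizing an error bound. They obtain batch sizes proportional to $D_i\sqrt{M_i}$, where $D_i$ is the dataset size and $M_i$ the gradient variance of client $i$. We determine how far this rule can be improved for $N$ clients and smooth, strongly convex losses with condition number $\kappa$. For static configurations, we characterize the worst-case error floor for arbitrary client weights, batch sizes and gradient divergences. The characterization is tight up to constants for short rounds and up to one logarithm otherwise. It shows that the rule can lose a factor $\Theta(\sqrt{\kappa N})$, and it yields a closed-form replacement. For large datasets, we also prove a lower bound against every adaptive controller under a cost budget and a deadline. An explicit schedule matches it up to a universal constant when divergences are small. This schedule uses batch sizes proportional to $(D_i\sqrt{M_i})^{2/3}$ whenever clients take local steps. The original proportions can lose a factor $\Theta(\sqrt N)$ however the remaining parameters are tuned.

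**Index Terms:** Federated Learning, Batch Size, Aggregation Frequency, Lower Bounds

## 1 Introduction

Federated learning (FL) trains a model on data that stay on the clients' devices [2]. These devices differ in how much data they hold, how noisy their gradients are, and how fast they compute. Since training has a cost budget and a deadline, the server must divide a limited number of sample evaluations among unequal clients.

The DYNAMITE framework of Liu et al. [1] treats this as a joint optimization of the number of local updates $\tau$ and the batch sizes $s_1,\dots,s_N$. Its error bound depends on the batch sizes only through $\sum_i M_iD_i^2/s_i$. Unless a deadline binds, its offline and online algorithms therefore choose $s_i\propto D_i\sqrt{M_i}$ for every $\tau$. This is Neyman's allocation [3], which minimizes the variance of the averaged gradient.

With local updates, however, a client's noise passes through a nonlinear map before it is averaged. Part of it becomes bias, and the biases of different clients need not cancel. This leads to our question: *which allocation minimizes the actual worst-case error, and how much does Neyman's allocation lose?* We make three **technical contributions**.

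1. *Two-sided error bound for heterogeneous batch sizes (Section 4).* The error floor of FedAvg is governed by a norm that interpolates between the weighted $\ell_1$ and $\ell_2$ norms of the clients' deviations. The interpolation parameter depends on $\tau$.

2. *Closed-form offline allocation (Section 5).* We minimize this expression up to a constant. Neyman's allocation can be worse by a factor $\Theta(\sqrt{\kappa N})$.

3. *Limits of online control (Section 6).* We bound the error of every controller that adapts the learning rate, aggregation frequency and batch sizes, and we give a matching schedule. Neyman's allocation can still lose $\Theta(\sqrt N)$. We also show that dynamic control can beat every static configuration by a factor $\Omega(\sqrt\kappa)$.

## 2 Related Work

**Convergence bounds for FedAvg** are well developed for equally weighted clients with a common noise level [5]–[8]. Woodworth et al. [7] introduced piecewise quadratic hard instances. Glasgow et al. [9] used them to prove sharp bounds on noise-induced bias at a constant learning rate, and Patel et al. [10] recently refined the dependence on heterogeneity. Our lower bounds build on these instances and on comparing their iterates with those of quadratics. Karimireddy et al. [11] prove a lower bound for divergence-induced drift that allows varying learning rates. Woodworth et al. [12] treat general algorithms on identical machines. None of these lower bounds resolves the dependence on individual clients' weights and batch sizes, which the allocation problem requires.

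**Resource allocation in FL** is commonly derived from an upper bound [1], [4] or from the variance of the aggregated update [13]. We instead compare allocations by their worst-case errors. Growing batches [14], decreasing numbers of local updates [15], and geometrically shrinking final phases [16] are known devices, and our schedule combines them.

**Analytical tools** that we borrow include the centralized reference trajectory of [4], the averaged iterate of [5], the stationary law of FedAvg [17], and the suffix-averaging argument of Shamir and Zhang [18]. Our norm is a $K$-functional, and Lemma 1 uses the usual splitting of a sorted vector [19].

## 3 Preliminaries and Problem Formulation

### 3.1 Federated averaging

There are $N\ge2$ clients. Client $i$ holds an even number $D_i$ of samples with average loss $F_i$. Its weight is $\omega_i=D_i/\sum_jD_j$. The global loss $F=\sum_i\omega_iF_i$ has minimizer $w^*$ and minimum $F^*$.

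Training lasts $K$ rounds. In each round, all clients start from the global model and take $\tau$ steps with a common learning rate $\eta$. Each step of client $i$ averages the gradients of $s_i\ge1$ samples drawn independently with replacement. The server then averages the local models with weights $\omega_i$. We write $w^{(k)}$ for the global model after round $k$.

**Assumption 1.** Every sample loss is $c$-strongly convex and $\beta$-smooth, with $\kappa=\beta/c\ge4$. Also $F(w^{(0)})-F^*\le\Delta$.

**Assumption 2.** At every point, the gradient of a random sample of client $i$ has variance at most $M_i$, where $M_i>0$.

**Assumption 3.** At every point, $\|\nabla F_i-\nabla F\|\le\delta_i$.

Let $\delta=\sum_i\omega_i\delta_i$. Since $\sum_i\omega_i(\nabla F_i-\nabla F)=0$, we may assume $\omega_i\delta_i\le\delta/2$ for all $i$ without changing the class of instances.

These assumptions imply the smoothness, Polyak–Łojasiewicz, moment and divergence conditions of [1]. We omit its further condition that loss differences are at most $\rho\|w-w'\|^2$. That condition forces all gradients to vanish.

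### 3.2 Controllers and budgets

Before round $k$, a *controller* chooses $\eta_k\in(0,1/\beta]$, $\tau_k\ge0$ and batch sizes $s_i^k$. It may use the whole history and may know the instance. A *static configuration* makes the same fixed choice in every round.

Client $i$ processes $T_i=\sum_k\tau_ks_i^k$ samples in total. For a given $K$, the deadline and cost constraints of [1] take the form
$$T_i\le\bar T_i\ \ \text{(deadline)},\qquad \sum_iT_i\le T\ \ \text{(cost)}.\tag{1}$$
We require (1) on every run.

The error $\mathcal E$ of a controller is the supremum of $\mathbb E F(w^{(K)})-F^*$ over all instances, in any dimension, that satisfy Assumptions 1–3. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over controllers obeying (1). Throughout,
$$u_i=\omega_i\sqrt{M_i},\quad U=\sum_iu_i,\quad \sigma_i=\sqrt{M_i/s_i},\quad V=\sum_i\frac{u_i^2}{s_i},\quad q=1-\eta c.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

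## 4 Two-Sided Training Error Analysis

For $r\in\mathbb R^N$ and $\Lambda\ge1$, define
$$\Phi_\Lambda(r)=\min_{x+y=r}\Big\{\sum_i\omega_ix_i^2+\Lambda\Big(\sum_i\omega_i|y_i|\Big)^2\Big\}.$$
Its square root is a norm that is nondecreasing in each $|r_i|$. For a static configuration with $\tau\ge2$, put
$$m=\min\Big\{\tau,\Big\lfloor\frac1{2\eta c}\Big\rfloor\Big\},\qquad H=\min\Big\{\beta,\frac1{\eta m}\Big\},\qquad \Lambda=\max\Big\{\frac Hc,\frac\beta H\Big\}.$$
Also put $\chi=\eta mH\le1$ and $\ell=1+\ln(\beta/H)$. Then $m\ge2$, $H\ge2c$ and $\sqrt\kappa\le\Lambda\le\kappa$.

**Theorem 1 (Error with heterogeneous batch sizes).** *Let $r_i=\eta\sqrt m\,\sigma_i+\eta m\delta_i$ and*
$$\mathcal B=\eta V+H\,\Phi_\Lambda(r).$$
*(a) If $K\tau\eta c\ge1$, then $\mathcal E\gtrsim\mathcal B$, even when training starts at $w^*$.*

*(b) If $K\tau\eta c\ge\ln\kappa$, then $\mathcal E\lesssim\ell\,\mathcal B+\kappa q^{2K\tau}\Delta$.*

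The proofs are in Appendices B and C. We have $\ell=1$ when $\eta\beta\tau\le1$, and $\ell\le1+\ln\kappa$ always.

The batch sizes enter the bound of [1] only through $V$. Its proof applies the divergence condition to mini-batch gradients. Sampling noise within a round is thereby absorbed into $\delta_i$, which is then treated as independent of $s_i$. The term $\Phi_\Lambda(r)$ measures this missing dependence.

## 5 Offline Allocation and Its Guarantees

Fix $\eta$ and $\tau\ge2$, so that the cost constraint reads $\sum_is_i\le s_{tot}$. Since $\sqrt{\Phi_\Lambda}$ is a monotone norm, $\mathcal B$ is within constant factors of $\eta Q(s)$ plus a term independent of $s$, where
$$Q(s)=V+\chi\,\Phi_\Lambda(\sigma).$$
We allow real $s_i>0$, since rounding down values that are at least one costs at most a factor two. The function $Q$ is convex, so deadlines lead to a convex program. Without deadlines there is a closed form.

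**Theorem 2 (Optimal static allocation).** *Order the clients so that $M_i/D_i$ is nonincreasing. Let $j\in\{0,\dots,N\}$ minimize*
$$Y_j=\Lambda\Big(\sum_{i\le j}u_i^{2/3}\Big)^3+\Big(\sum_{i>j}\sqrt{\omega_iM_i}\Big)^2.$$
*(a) We have $\min Q\asymp(U^2+\chi Y_j)/s_{tot}$. This order is attained by splitting $s_{tot}$ into thirds and distributing them as follows:*

- *among all clients, in proportion to $u_i$;*
- *among clients $i\le j$, in proportion to $u_i^{2/3}$;*
- *among clients $i>j$, in proportion to $\sqrt{\omega_iM_i}$.*

*(b) Neyman's allocation $s_i^\circ=s_{tot}u_i/U$ satisfies*
$$\sup_{(D_i),(M_i)}\ \frac{Q(s^\circ)}{\min Q}\asymp1+\sqrt{\chi\Lambda N}.$$

The proof is in Appendix D.

**Implication I.** Take $\eta\beta\tau=1$, $\delta=0$ and $K$ large. Then $\ell=\chi=1$ and $\Lambda=\kappa$. By Theorem 1, the largest factor by which reallocation can reduce the worst-case error of the rule in [1] is then $\Theta(\sqrt{\kappa N})$.

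## 6 Online Adaptive Control

### 6.1 A lower bound for every controller

Let $\mathcal P$ be the set of real vectors $(T_i)$ that satisfy (1) and $T_i\ge1$. Assume it is nonempty, and define
$$W_1=\min_{\mathcal P}\sum_i\frac{u_i}{\sqrt{T_i}},\qquad W_2=\min_{\mathcal P}\Big(\sum_i\frac{u_i^2}{T_i}\Big)^{1/2}\le W_1.$$
By the KKT conditions, the minimizers $T^{(1)}$ and $T^{(2)}$ are proportional to $u_i^{2/3}$ and to $u_i$ respectively, clipped to $[1,\bar T_i]$.

**Theorem 3 (Limit of adaptive control).** *Suppose $\Delta\ge W_1^2/c$ and $D_i\ge16\min\{\bar T_i,T\}$ for all $i$. Then, even if $\delta=0$,*
$$\mathcal E^*\gtrsim\frac1c\Big[W_2^2+\Big(1-\frac1\kappa\Big)^{2K}W_1^2\Big].$$

The proof is in Appendix E.

**Intuition of Theorem 3.** Ordinary samples push each local model toward the flat side of a piecewise quadratic loss. Rare samples push back hard enough to make the gradient unbiased, but the steep side absorbs their effect before the next aggregation. As a result, a round removes about as much bias as one gradient step, however many local updates it contains.

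### 6.2 A matching schedule

The schedule uses $\eta=1/\beta$ and consists of blocks. A block has a length $\tau$, a budget share $\nu$, and one of two types.

- A *local* block is one round of $\tau$ steps, with $s_i=\lceil\nu T_i^{(1)}/\tau\rceil$.
- A *synchronous* block is $\tau$ rounds of one step each, with $s_i=\lceil\nu T_i^{(2)}/\tau\rceil$.

Let $h=\lceil\log_2\kappa\rceil$ and $n=2^h$. Let $L$ be the least positive integer with $\Delta\le e^{2L}W_1^2/c$.

> **Algorithm 1 (Two-thirds schedule).**
> 1. For $j=L,\dots,1$, run a local block of length $n$ and share $2^{-j}/8$.
> 2. If $K\ge L+2n$, set $P=\lfloor(K-L)/n\rfloor-2$. For $j=P,\dots,1$, run a synchronous block of length $n$ and share $2^{-j}/8$.
> 3. For $j=0,\dots,h$, run a block of length $n2^{-j}$ and share $2^{-j/2}/16$. These blocks are synchronous if $K\ge L+2n$ and local otherwise. Leave any remaining rounds idle.

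**Theorem 4 (Error of the schedule).** *Suppose $L\le\kappa$ and $K\ge L+h+1$. Suppose also that (1) allows all clients to process $4(L+2)\kappa+2K$ samples each. Then Algorithm 1 obeys (1), and*
$$\mathcal E\lesssim\frac1c\Big[W_2^2+\Big(1-\frac1\kappa\Big)^{2K}(W_1+\delta)^2\Big].$$

Thus Theorems 3 and 4 determine $\mathcal E^*$ up to a universal constant when $\delta\lesssim W_1$.

**Corollary 1 (Two separations).** *Suppose there is no deadline, $\delta=0$, $\Delta=\kappa NW_1^2/c$, and $3\log_2(\kappa N)\le K\le\kappa/2$. Let $T$ be sufficiently large and $D_i\ge16T$. Then*
$$\mathcal E^*\asymp\frac{\big(\sum_iu_i^{2/3}\big)^3}{cT}.$$
*(a) The best controller with $T_i\le2Tu_i/U$ has error of order $U\big(\sum_i\sqrt{u_i}\big)^2/(cT)$. This is always $O(\sqrt N)\,\mathcal E^*$, and it is $\Omega(\sqrt N)\,\mathcal E^*$ for $u=(1,N^{-3/2},\dots,N^{-3/2})$.*

*(b) If $N=2$, $u_1=u_2$ and $\omega_2\le1/\kappa$, every feasible static configuration has*
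$$\mathcal E\gtrsim(K+\kappa/K)\,\mathcal E^*\ge2\sqrt\kappa\,\mathcal E^*.$$

Both proofs are in Appendix F.

**Implication II.** The constraint in (a) describes the rule of [1], with a factor two to spare. No schedule of learning rates and aggregation frequencies removes its loss. The best proportions depend on the aggregation frequency: Algorithm 1 uses $D_i\sqrt{M_i}$ when it aggregates after every step, and $(D_i\sqrt{M_i})^{2/3}$ otherwise. Part (b) supports the premise of [1] that dynamic control is worthwhile, even when the data and the network do not change.

## 7 Conclusion

We have shown that variance-minimizing batch sizes can be improved by a factor $\Theta(\sqrt{\kappa N})$ at a fixed aggregation frequency, and by $\Theta(\sqrt N)$ under optimal control. These are worst-case results for FedAvg with dataset-size weights. They do not cover reweighting, server learning rates or control variates.

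Three questions remain open: whether the factor $\ell$ in Theorem 1 is necessary, what the optimal dynamic error is when $\delta\gg W_1$, and whether Theorem 3 extends to budgets that allow many passes over the data.

## Appendix A: Auxiliary Lemmas

Let $f$ be $c$-strongly convex and $\beta$-smooth with minimizer $x^*$. Let $x^+=x-\eta\nabla f(x)$ with $\eta\le1/\beta$. We use three standard facts.

- **(F1)** $\|\nabla f(x)\|^2\le2\beta(f(x)-f^*)$. Hence $f(x)-f^*\le2(f(y)-f^*)+\beta\|x-y\|^2$.
- **(F2)** $2\eta(f(x^+)-f(y))\le\|x-y\|^2-\|x^+-y\|^2$ for all $y$. Hence gradient descent decreases $f$, and $\tau$ steps from $x$ reach a value at most $f(y)+\|x-y\|^2/(2\eta\tau)$.
- **(F3)** The map $x\mapsto x^+$ is $q$-Lipschitz, and $\frac c2\|x-x^*\|^2\le f(x)-f^*$.

For a set $G$ of clients, write $\omega_G=\sum_G\omega_i$, $\rho_G=\sum_G\omega_ir_i$ and $S_G=\sum_G\omega_ir_i^2$.

**Lemma 1.** *Let $r\ge0$ and $\Lambda\ge1$, and put $v(G)=\rho_G^2/(\omega_G+1/\Lambda)$.*

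*(a) Some set $I$ satisfies $S_{I^c}+\Lambda\rho_I^2\le4\Phi_\Lambda(r)$.*

*(b) Every $G$ satisfies $v(G)\le\Phi_\Lambda(r)$.*

*(c) Some partition of the clients satisfies $\Phi_\Lambda(r)\le13\sum_Gv(G)$.*

*Proof.* Let $r=x+y$ be optimal. For (a), take $I=\{i:|y_i|\ge r_i/2\}$. For (b), apply Cauchy–Schwarz to
$$\rho_G\le\sqrt{\omega_G}\Big(\sum_i\omega_ix_i^2\Big)^{1/2}+\sum_i\omega_i|y_i|.$$

For (c), let $v^*$ be the maximum of $\sum_Gv(G)$ over partitions. Sort $r_1\ge\dots\ge r_N$, and let $j$ be the first index with $\omega_1+\dots+\omega_j\ge1/\Lambda$. The group $I=\{1,\dots,j-1\}$ gives $\Lambda\rho_I^2\le2v^*$. The group $\{1,\dots,j\}$ gives $r_j^2/\Lambda\le2v^*$.

For $l\ge0$, let $G_l=\{i\ge j:2^{-l-1}r_j<r_i\le2^{-l}r_j\}$. If $\omega_{G_l}\ge1/\Lambda$, then $S_{G_l}\le4\rho_{G_l}^2/\omega_{G_l}\le8v(G_l)$. Otherwise $S_{G_l}\le4^{-l}r_j^2/\Lambda$. Therefore
$$\Phi_\Lambda(r)\le\Lambda\rho_I^2+\sum_lS_{G_l}\le(2+8+\tfrac83)v^*.\qquad\blacksquare$$

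Consider a round that starts at a possibly random point $w$. Let $w_{i,t}$ be the local iterates, and let $z_t$ be gradient descent on $F$ from $w$.

**Lemma 2.** *With $m_t=\sum_{j<t}q^j$, we have $\|w_{i,t}-z_t\|_{L^2}\le\eta\sigma_i\sqrt{m_t}+\eta\delta_im_t$.*

*Proof.* Call the left side $e_t$. The sampling noise is conditionally centered, so (F3) gives $e_{t+1}^2\le(qe_t+\eta\delta_i)^2+\eta^2\sigma_i^2$. By induction,
$$e_{t+1}\le\eta\delta_i(qm_t+1)+\eta\sigma_i\sqrt{q^2m_t+1}.$$
Finally, $q^2m_t+1\le qm_t+1=m_{t+1}$. ∎

In the setting of Theorem 1, we have $m_\tau\le\min\{\tau,1/(\eta c)\}\le3m$. Hence
$$\|w_{i,t}-z_t\|_{L^2}\le3r_i\qquad(t\le\tau).\tag{2}$$

**Lemma 3.** *In the setting of Theorem 1, consecutive local iterates $x_0,\dots,x_m$ of client $i$ within a round satisfy*
$$2\eta m\,\mathbb E[F_i(x_m)-F_i(w^*)]\le\mathbb E\|x_0-w^*\|^2-\mathbb E\|x_m-w^*\|^2+4\ell\eta^2m\sigma_i^2.$$

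*Proof.* Let $f_t=\mathbb EF_i(x_t)$. Compared with an exact gradient step, the noise adds at most $\eta^2\sigma_i^2$ to the expected squared distance and at most $\beta\eta^2\sigma_i^2/2$ to the expected loss. Thus $f_{t+1}\le f_t+\beta\eta^2\sigma_i^2/2$. Moreover, for $y$ determined by time $t$, (F2) gives
$$2\eta\big(f_{t+1}-\mathbb EF_i(y)\big)\le\mathbb E\|x_t-y\|^2-\mathbb E\|x_{t+1}-y\|^2+2\eta^2\sigma_i^2.\tag{3}$$

Let $\bar f_k$ be the average of $f_{m-k+1},\dots,f_m$. Summing (3) with $y=x_{m-k}$ gives $\bar f_k-f_{m-k}\le\eta\sigma_i^2$. The one-step bound gives $\bar f_k-f_{m-k}\le k\beta\eta^2\sigma_i^2$. Since $\bar f_k-\bar f_{k+1}=(\bar f_k-f_{m-k})/(k+1)$,
$$f_m-\bar f_m\le\eta\sigma_i^2\sum_{k=2}^m\min\{1/k,\eta\beta\}\le\ell\eta\sigma_i^2.$$
Now bound $\bar f_m$ by summing (3) with $y=w^*$. ∎

## Appendix B: Proof of Theorem 1(a)

**The variance term.** Use the losses $\frac c2x^2\pm\sqrt{M_i}\,x$, with each sign on half of the samples, and start at $0$. The error is
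$$\frac c2\eta^2V\,\frac{1-q^{2K\tau}}{1-q^2}\gtrsim\eta V.$$
It remains to construct an instance with error $\gtrsim H\Phi_\Lambda(r)$.

**The instance.** Take the partition from Lemma 1(c). If $\delta>0$, the shares $\omega_i\delta_i/\delta$ are at most $1/2$. Some set of clients then has total share in $[1/3,2/3]$: take one client with share at least $1/3$, or, if none exists, add clients until the total reaches $1/3$. Split every group along this set. This loses at most a factor two in $\sum_Gv(G)$, and every group now has share at most $2/3$.

Give each group $G$ its own coordinate, with unit vector $e_G$. Let $G(i)$ be the group of client $i$, and set
$$\zeta_i=\frac{\delta_i}2\Big(e_{G(i)}-\sum_j\frac{\omega_j\delta_j}{\delta}e_{G(j)}\Big),$$
or $\zeta_i=0$ if $\delta=0$. Then $\sum_i\omega_i\zeta_i=0$ and $\|\zeta_i\|\le\delta_i$. Coordinate $G(i)$ of $\zeta_i$ is at least $\delta_i/6$.

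The samples of client $i$ are $\xi=\zeta_i\pm\sqrt{M_i}\,e_{G(i)}$, half with each sign. The loss is $\sum_G\phi_G(w_G)-\langle\xi,w\rangle$, where $\phi_G(0)=0$ and
$$\phi_G'(x)=\max\{\lambda x-g,\ \lambda'x\},\qquad c\le\lambda\le H/2,\quad H\le\lambda'\le\beta,\quad g\ge0.$$
The parameters depend on $G$ and are chosen below. Assumptions 1–3 hold, and we start at $w^*=0$. The coordinates evolve separately, so it suffices to show that coordinate $G$ contributes $\gtrsim Hv(G)$ to the error.

**Comparison with linear recursions.** In this coordinate, a step with batch mean $\bar\xi$ is
$$x\mapsto\min\{(1-\eta\lambda)x+\eta g,\ (1-\eta\lambda')x\}+\eta\bar\xi.$$
This map is concave and nondecreasing. So is $\Psi(x)$, the expected output of a round started at $x$. If $x_k$ denotes the global iterate, Jensen's inequality gives $\mathbb Ex_{k+1}\le\Psi(\mathbb Ex_k)$.

Let $A_i$ and $B_i$ be the endpoints obtained by always using the first and the second affine map, respectively, with client $i$'s samples. By monotonicity, the true endpoint is at most $\min\{A_i,B_i\}$. Put
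$$a_j=(1-\eta\lambda)^j-(1-\eta\lambda')^j\ge0,\qquad Z_i=\eta\sum_{j<\tau}a_j\,\bar\xi_{i,\tau-1-j}.$$
Since $\eta H\le1/m$, for $j<m$ we have
$$a_j\ge(1-\eta H/2)^j-(1-\eta H)^j\ge j\eta H/(2e).$$
Hence $\sum_{j<m}a_j\ge\chi m/22$ and $\big(\sum_{j<m}a_j^2\big)^{1/2}\ge\chi\sqrt m/22$.

For $i\in G$, the variable $Z_i$ is a nonnegative constant plus a Rademacher sum $Z'$. Symmetry gives $\mathbb E(Z_i)_+\ge\frac12(\mathbb EZ_i+\mathbb E|Z'|)$. Khintchine's inequality gives $\mathbb E|Z'|\ge\|Z'\|_{L^2}/\sqrt3$. Therefore
$$\mathbb E(Z_i)_+\ge\varepsilon\chi r_i,\qquad\varepsilon=1/264.\tag{4}$$

**Case 1: $\Lambda=H/c$.** Choose $g=0$, $\lambda'=H$ and $\lambda=\max\{c,\omega_GH/2\}$. Start a round at $-y\le0$. Then $A_i-B_i=Z_i-a_\tau y$ and $\sum_i\omega_i\mathbb EA_i=-(1-\eta\lambda)^\tau y$. Bound the endpoint by $A_i-(A_i-B_i)_+$ for $i\in G$ and by $A_i$ otherwise. By (4),
$$-\Psi(-y)\ge(1-\vartheta)y+\varepsilon\chi\rho_G,\qquad\vartheta=1-(1-\eta\lambda)^\tau+\omega_Ga_\tau.$$
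Here $1-q^\tau\le\vartheta\le1$. Also $m_\tau\le3m$ gives $\vartheta\le3\eta m(\lambda+\omega_GH)\le9\eta m\lambda$. Iterating from $0$ and using $q^{K\tau}\le1/e$, we obtain
$$-\mathbb Ex_K\ge(1-1/e)\,\varepsilon H\rho_G/(9\lambda).$$
Thus $\mathbb E\phi_G(x_K)\ge\phi_G(\mathbb Ex_K)\gtrsim H^2\rho_G^2/\lambda\ge Hv(G)$.

**Case 2: $\Lambda=\beta/H>H/c$.** Here $H<\beta$, so $\chi=1$. Negate all samples, and choose $\lambda=c$, $\lambda'=\beta$ and $g=\varepsilon H\rho_G/(6\omega_G)$. Keep $Z_i$ as defined from the original samples.

For a round started at $0$, we have $\sum_i\omega_i\mathbb EB_i=0$ and $B_i-A_i\ge Z_i-3g/H$. Bound the endpoint by $B_i-(B_i-A_i)_+$ for $i\in G$ and by $B_i$ otherwise. By (4), $\Psi(0)\le-y$ with $y=\varepsilon\rho_G/2$. Monotonicity then gives $\mathbb Ex_k\le-y$ for all $k\ge1$. Hence
$$\mathbb E\phi_G(x_K)\ge\phi_G(-y)\ge\frac y2\min\Big\{g,\frac{\beta y}2\Big\}\gtrsim\rho_G^2\min\Big\{\frac H{\omega_G},\beta\Big\}\ge Hv(G).\qquad\blacksquare$$

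## Appendix C: Proof of Theorem 1(b)

For fixed samples, a round is a $q^\tau$-contraction by (F3). The Markov chain of global models therefore has a stationary law with finite second moment. Let $E_\infty$ be its expected error. Couple the actual chain with a stationary copy that uses the same samples. By (F1) and (F3),
$$\mathbb EF(w^{(K)})-F^*\le2E_\infty+4\kappa q^{2K\tau}(\Delta+E_\infty).$$
Since $\kappa q^{2K\tau}\le1$, it suffices to prove $E_\infty\lesssim\ell\mathcal B$.

Consider a round from a stationary $w$ to $w^+$. Put $d=\|w-w^*\|_{L^2}\le\sqrt{2E_\infty/c}$. Take $I$ from Lemma 1(a), and let $J=I^c$. Put $\rho=\sum_i\omega_ir_i$, so that $\rho^2\le2S_J+2\rho_I^2$.

**Case 1: $\eta\beta m\le1/4$.** Here $H=\beta$, $\Lambda=\kappa$ and $\eta\beta\le1/8$. At step $t$, write
$$\bar w_t=\sum_i\omega_iw_{i,t},\quad g_t=\sum_i\omega_i\nabla F_i(w_{i,t}),\quad e_i=\|w_{i,t}-z_t\|,\quad\bar e=\sum_i\omega_ie_i.$$
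For $i\in J$, apply smoothness and convexity at $w_{i,t}$. For $i\in I$, apply convexity at $z_t$ and then replace $\nabla F_i(z_t)$ by $\nabla F_i(w_{i,t})$. Since $\|z_t-w^*\|\le\|w-w^*\|$, summing gives
$$F(z_t)-F^*\le\langle g_t,z_t-w^*\rangle+\frac\beta2\sum_J\omega_ie_i^2+\beta\|w-w^*\|\sum_I\omega_ie_i.$$
Next,
$$\langle g_t,z_t-w^*\rangle\le\frac{\|\bar w_t-w^*\|^2-\|\bar w_t-\eta g_t-w^*\|^2}{2\eta}+\frac\eta2\|g_t\|^2+\|g_t\|\bar e.$$
By (F1), $\|g_t\|^2\le4\beta(F(z_t)-F^*)+2\beta^2\bar e^2$. The last two terms therefore total at most
$$\frac{\|g_t\|^2}{8\beta}+4\beta\bar e^2\le\frac12(F(z_t)-F^*)+5\beta\bar e^2.$$
Also $\mathbb E\|\bar w_{t+1}-w^*\|^2\le\mathbb E\|\bar w_t-\eta g_t-w^*\|^2+\eta^2V$.

Take expectations and average over $t<\tau$. The distance terms telescope to zero by stationarity. Using (2) and $F(z_\tau)\le F(z_t)$, we get
$$\mathbb EF(z_\tau)-F^*\lesssim\eta V+\beta(S_J+\rho_I^2+\rho_Id).$$
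By (F1), $E_\infty\le2(\mathbb EF(z_\tau)-F^*)+9\beta\rho^2$. Substitute $d\le\sqrt{2E_\infty/c}$ and solve for $E_\infty$. This yields $E_\infty\lesssim\eta V+\beta(S_J+\kappa\rho_I^2)\lesssim\mathcal B$.

**Case 2: $\eta\beta m>1/4$.** Here $1/(\eta m)\le4H$. Let $v_{i,t}=w_{i,t}$ for $i\in J$ and $v_{i,t}=z_t$ for $i\in I$. Put
$$\bar v=\sum_i\omega_iv_{i,\tau},\qquad P_t=\sum_i\omega_i\mathbb E\|v_{i,t}-w^*\|^2,\qquad R_i=F_i-F.$$
Over the last $m$ steps, apply Lemma 3 for $i\in J$ and (F2) for $i\in I$. By convexity of $F$,
$$2\eta m\,\mathbb E\Big[F(\bar v)-F^*+\sum_J\omega_i\big(R_i(w_{i,\tau})-R_i(w^*)\big)\Big]\le P_{\tau-m}-P_\tau+4\ell S_J.\tag{5}$$
Since $\sum_i\omega_iR_i=0$, the sum in (5) equals
$$\sum_J\omega_i\big(R_i(w_{i,\tau})-R_i(z_\tau)\big)-\sum_I\omega_i\big(R_i(z_\tau)-R_i(w^*)\big).$$
Each $R_i$ is $\delta_i$-Lipschitz, and $\eta m\delta_i\le r_i$. So the expectation of this sum is at least $-(3S_J+\rho_Id)/(\eta m)$.

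By (2), $\|\bar v-w^+\|_{L^2}\le3\rho_I$. Stationarity then gives $P_\tau\ge\|\bar v-w^*\|_{L^2}^2\ge d^2-6\rho_Id$. We bound $P_{\tau-m}$ in two cases.

- If $m=\tau$, then $P_{\tau-m}=d^2$.
- If $m<\tau$, then $q^\tau\le e^{-1/2}$. The inequality $d\le q^\tau d+3\rho$ gives $d\lesssim\rho$, and so $P_{\tau-m}\le2d^2+18S_J\lesssim S_J+\rho_I^2$.

In both cases, (5) yields $\mathbb EF(\bar v)-F^*\lesssim H(\ell S_J+\rho_I^2+\rho_Id)$. By (F1), $E_\infty\le2(\mathbb EF(\bar v)-F^*)+9\beta\rho_I^2$. Solving for $E_\infty$ as before,
$$E_\infty\lesssim\ell HS_J+(\beta+H^2/c)\rho_I^2\lesssim\ell H\Phi_\Lambda(r).\qquad\blacksquare$$

## Appendix D: Proof of Theorem 2

Scale so that $s_{tot}=1$.

**(a)** For the stated allocation, use
$$\Phi_\Lambda(\sigma)\le\sum_{i>j}\omega_i\sigma_i^2+\Lambda\Big(\sum_{i\le j}\omega_i\sigma_i\Big)^2.$$
Substitution gives $Q\le3(U^2+\chi Y_j)$.

Conversely, fix any $s$. Cauchy–Schwarz gives $V\ge U^2$. Take $I$ from Lemma 1(a) applied to $\sigma$. Put $a_i=\sqrt{\omega_iM_i}$, $b_i=u_i^{2/3}$, $A=\sum_{I^c}a_i$ and $B=\sum_Ib_i$. By the Cauchy–Schwarz and Hölder inequalities,
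$$4\Phi_\Lambda(\sigma)\ge\sum_{I^c}\frac{a_i^2}{s_i}+\Lambda\Big(\sum_I\frac{u_i}{\sqrt{s_i}}\Big)^2\ge A^2+\Lambda B^3.$$
If $I$ is empty or contains every client, the right side is at least $Y_j$.

Otherwise let $I'=\{i:b_i/B<a_i/A\}$. This is a prefix of the ordering, because $a_i/b_i=(M_i/\omega_i)^{1/6}$. Moreover,
$$\sum_{I'}\frac{b_i}B+\sum_{(I')^c}\frac{a_i}A=\sum_i\min\Big\{\frac{a_i}A,\frac{b_i}B\Big\}\le2.$$
Hence $Y_j\le8(A^2+\Lambda B^3)$.

**(b)** Fix any $s$, and put $v_i=U\sqrt{s_i}/\omega_i$. The noise levels under $s^\circ$ satisfy $(\sigma_i^\circ)^2=\sigma_iv_i$. Thus $\sigma^\circ\le(t\sigma+v/t)/2$ for every $t>0$. Optimizing $t$ in the triangle inequality gives $\Phi_\Lambda(\sigma^\circ)\le\sqrt{\Phi_\Lambda(\sigma)\Phi_\Lambda(v)}$. Also
$$\Phi_\Lambda(v)\le\Lambda U^2\Big(\sum_i\sqrt{s_i}\Big)^2\le\Lambda NV.$$
Therefore $Q(s^\circ)\le\big(1+\frac12\sqrt{\chi\Lambda N}\big)Q(s)$.

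For tightness, let $G=\{2,\dots,N\}$ and $n=N-1$. We may assume $\chi\Lambda n\ge1$. Choose weights with $\omega_G\le1/\Lambda\le1/2$. Choose variances so that $u_1=1$ and $u_i=(\chi\Lambda n^3)^{-1/2}$ for $i\in G$. Lemma 1(b) gives
$$Q(s^\circ)\ge\frac{\chi\Lambda}2\Big(\sum_G\sqrt{u_iU}\Big)^2\ge\frac12\sqrt{\chi\Lambda n}.$$
In contrast, take $s_1=1/2$ and $s_i=1/(2n)$ for $i\in G$. Then $V\le4$ and
$$\chi\Phi_\Lambda(\sigma)\le\omega_1\sigma_1^2+\chi\Lambda\Big(\sum_G\omega_i\sigma_i\Big)^2\le6.\qquad\blacksquare$$

## Appendix E: Proof of Theorem 3

We give one instance for each term. On any run, the vector $(T_i)$ is either zero or in $\mathcal P$.

**The term $W_2^2$.** Use orthonormal vectors $e_0$ and $e_{ij}$, one for each sample $j$ of each client $i$. Let $\bar e_i$ be the average of $e_{ij}$ over $j$. Take the losses
$$\frac c2\|w\|^2-\sqrt{M_i}\,\langle e_{ij}-\bar e_i,w\rangle$$
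and start at $w^{(0)}=\sqrt{2\Delta/c}\,e_0$. The dynamics are linear. With $\alpha=\prod_k(1-\eta_kc)^{\tau_k}$, every run has
$$w^{(K)}=\alpha w^{(0)}+\sum_iu_i\sum_j\gamma_{ij}(e_{ij}-\bar e_i),\qquad\sum_j\gamma_{ij}=\frac{1-\alpha}c.$$
At most $T_i$ of the coefficients $\gamma_{ij}$ are nonzero. If any step was taken, the inner sum therefore has squared norm at least $(1-\alpha)^2c^{-2}(1/T_i-1/D_i)$. Since $D_i\ge16T_i$, on every run
$$F(w^{(K)})-F^*\ge\alpha^2\Delta+\frac{15}{32}(1-\alpha)^2\frac{W_2^2}c\gtrsim\frac{W_2^2}c.$$

**The instance for $W_1^2$.** Put $g_i=(M_i/T_i^{(1)})^{1/2}$, so that $W_1=\sum_i\omega_ig_i$. First-order optimality of $T^{(1)}$ gives, on every run,
$$\sum_i\omega_ig_i\,T_i/T_i^{(1)}\le W_1.\tag{6}$$
Let $G=\{i:g_i\ge W_1/2\}$. Then $\sum_G\omega_ig_i\ge W_1/2$.

The loss is $\phi(x)-\xi x$, where $\phi(x)=cx^2/2$ for $x\le0$ and $\phi(x)=\beta x^2/2$ for $x\ge0$. For $i\in G$, put $b_i=g_i/6$ and mark $\lfloor D_i/(16T_i^{(1)})\rfloor$ samples as *rare*. Their fraction $\epsilon_i$ satisfies
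$$\frac1{32T_i^{(1)}}\le\epsilon_i\le\frac1{16T_i^{(1)}}.$$
Ordinary samples have $\xi=-b_i$, and rare samples have $\xi=b_i(1-\epsilon_i)/\epsilon_i$. The mean is zero, and the variance is at most $b_i^2/\epsilon_i\le M_i$. For $i\notin G$, all samples are ordinary and $b_i=0$. Thus $F_i=\phi$ for every $i$.

Let $\bar b=\sum_i\omega_ib_i\in[W_1/12,W_1/6]$ and $Y=\bar b/c$. Start at $-Y$, where the error is at most $\Delta$. Write $y_k=-w^{(k)}$.

**One round.** Condition on the history and the controller's choice. Put $\alpha=(1-\eta c)^\tau$ and $\alpha'=(1-\eta\beta)^\tau$. Suppose the round starts at $-y\le0$. If client $i$ draws no rare sample, it stays nonpositive and ends at
$$A_i=-\alpha y-(1-\alpha)b_i/c.$$
For $y=Y$, these endpoints average to $-Y$. Updates are nondecreasing in the starting point and in the samples, so $y_k\le Y$ always.

Now let $0\le y\le Y$. Let $B_i$ be the endpoint of the linear recursion with curvature $\beta$ and the same samples. The true endpoint is always at most $B_i$, and $\mathbb EB_i=-\alpha'y$. If no rare sample is drawn, then
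$$B_i-A_i=(\alpha-\alpha')y+\Gamma b_i/c,\qquad\Gamma=1-\alpha-\frac{1-\alpha'}\kappa.$$
We have $0\le\Gamma\le1$, since $\Gamma=\eta c\sum_{j<\tau}\big[(1-\eta c)^j-(1-\eta\beta)^j\big]$.

Let $\pi_i$ be the probability that client $i$ draws a rare sample in this round. Put $\bar\pi=\sum_i\omega_i\pi_i$ and $\tilde\pi=\sum_i\omega_ib_i\pi_i/\bar b$. The next value $y^+$ satisfies
$$\mathbb Ey^+\ge\alpha'y+(1-\bar\pi)(\alpha-\alpha')y+(1-\tilde\pi)\Gamma Y\ge\Big(1-\frac1\kappa-\bar\pi-\tilde\pi\Big)y.\tag{7}$$

**All rounds.** For $i\in G$, the probabilities $\pi_i$ sum over the rounds to at most $T_i/(16T_i^{(1)})$. By (6) and the definition of $G$, every run has $\sum_k\bar\pi_k\le1/8$ and $\sum_k\tilde\pi_k\le1/8$.

Let $\Pi_k=\prod_{j\le k}(1-1/\kappa-\bar\pi_j-\tilde\pi_j)$. Its factors are positive, and each is known before the samples of its round are drawn. By (7), $(y_k)_+/\Pi_k$ is a submartingale; the case $y_k<0$ is immediate. Every run also has $\Pi_K\ge\frac12(1-1/\kappa)^K$. Hence $\mathbb E(y_K)_+\ge\frac12(1-1/\kappa)^KY$, and
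$$\mathbb E\phi(w^{(K)})\ge\frac c2\big(\mathbb E(y_K)_+\big)^2\gtrsim\Big(1-\frac1\kappa\Big)^{2K}\frac{W_1^2}c.\qquad\blacksquare$$

## Appendix F: Proofs of Theorem 4 and Corollary 1

**Feasibility.** Algorithm 1 uses $L+Pn+2n-1\le K$ rounds if $K\ge L+2n$, and $L+h+1\le K$ rounds otherwise. Its shares sum to at most $1/2$. Rounding adds at most one sample per client per step, and there are at most $2(L+2)\kappa+K$ steps. The sample vector is thus dominated by the average of two vectors that satisfy (1).

**Deviation of a block.** Put $W=W_1+\delta$ for a local block and $W=W_2$ for a synchronous block. A block's output is within $L^2$ distance
$$\eta\tau W/\sqrt\nu\tag{8}$$
of $\tau$ exact gradient steps on $F$ from its input. For a local block, this follows from Lemma 2. A synchronous block is SGD on $F$ with variance at most $\tau W_2^2/\nu$, so the same proof applies with zero divergence.

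**Steps 1 and 2.** Here $q=1-1/\kappa$, $q^n\le1/e$ and $1/c\le\eta n\le2/c$. By (F3) and (8), the $L^2$ distance to $w^*$ after Step 1 is at most
$$e^{-L}\sqrt{2\Delta/c}+\frac{2\sqrt8\,(W_1+\delta)}c\sum_{j\ge1}e^{-(j-1)}2^{j/2}\lesssim\frac{W_1+\delta}c.$$
If $K\ge L+2n$, the same calculation bounds the distance after Step 2 by a constant times $(q^{Pn}(W_1+\delta)+W_2)/c$.

**Step 3.** Let $d$ be the $L^2$ distance to $w^*$ on entry. For block $j$, let $\tau_j$ and $\nu_j$ be its length and share, $w_j$ its output, and $z_j$ its exact gradient descent endpoint. By (F2), $\mathbb EF(z_0)-F^*\le cd^2/2$ and
$$F(z_{j+1})\le F(z_j)+\frac{\|w_j-z_j\|^2}{\eta\tau_j}.$$
Apply (F1) to $w_h$ and $z_h$, noting that $\beta=1/(\eta\tau_h)$. With (8),
$$\mathbb EF(w_h)-F^*\le cd^2+2W^2\sum_j\frac{\eta\tau_j}{\nu_j}\lesssim cd^2+\frac{W^2}c.$$

If $K\ge L+2n$, then $W=W_2$ and $Pn\ge K-7\kappa$, so $q^{Pn}\lesssim q^K$. Otherwise $W=W_1+\delta$ and $K\le5\kappa$, so $q^{2K}\gtrsim1$. Both cases give Theorem 4. ∎

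**Proof of Corollary 1.** For large $T$ no clipping occurs, so $W_1^2=(\sum_iu_i^{2/3})^3/T$. We have $L=\lceil\frac12\ln(\kappa N)\rceil$, and the hypotheses of Theorems 3 and 4 hold. Since $(1-1/\kappa)^{2K}\asymp1$, they give $\mathcal E^*\asymp W_1^2/c$.

(a) Impose the caps $\bar T_i=2Tu_i/U$. The new value of $W_1^2$ lies between $U(\sum_i\sqrt{u_i})^2/(2T)$ and twice that number. Hölder's inequality and $U\le(\sum_iu_i^{2/3})^{3/2}$ give
$$U\Big(\sum_i\sqrt{u_i}\Big)^2\le\sqrt N\Big(\sum_iu_i^{2/3}\Big)^3.$$
Both theorems therefore apply to the capped budget as well. This proves the formula and the $O(\sqrt N)$ bound. For the stated $u$, we have $U\ge1$, $\sum_iu_i^{2/3}\le2$ and $\sum_i\sqrt{u_i}\ge N^{1/4}/2$.

(b) Here $\mathcal E^*\asymp u_2^2/(cT)$. If $K\tau\eta c<1$, the noiseless loss $cx^2/2$ gives error $q^{2K\tau}\Delta\gtrsim\kappa\mathcal E^*$, which suffices.

Otherwise $\tau\ge\kappa/K\ge2$ and $x:=\eta mcK\ge1/3$. It follows that $\chi\ge2/3$ and $\Lambda\gtrsim K/x+x\kappa/K$. Feasibility gives $s_2\le T/(Km)$. Apply Theorem 1(a) and Lemma 1(b) with $G=\{2\}$, using $\omega_2\le1/\Lambda$:
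$$\mathcal E\gtrsim H\Lambda\,\omega_2^2r_2^2\ge\chi\Lambda x\,\frac{u_2^2}{cT}\gtrsim\Big(K+\frac\kappa K\Big)\mathcal E^*.\qquad\blacksquare$$
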